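\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\hq}{\widehat q}
\newcommand{\tq}{\tilde q}
\newcommand{\uq}{\underline q}
\newcommand{\uP}{\underline P}
\newcommand{\ug}{\underline g}
\newcommand{\og}{\overline g}
\newcommand{\hpi}{\widehat\pi}

\title{Adversarial MDPs with Stochastic Hard Constraints: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

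\begin{document}
\maketitle

\begin{abstract}
We revisit episodic \emph{constrained Markov decision processes} with unknown transitions, \emph{adversarial losses}, \emph{stochastic hard constraints}, and \emph{bandit} feedback. Stradi, Castiglioni, Marchesi, and Gatti proved that a learner who knows a strictly feasible policy can attain $\widetilde{\cO}(\sqrt T)$ regret while meeting the constraints in \emph{every} episode. We give a short, self-contained proof of this theorem, with a stronger bound that has explicit constants and no lower-order terms. The proof replaces the importance-weighted exponential update with an \emph{additive} one. Its regret is controlled by the mass missing from a lower bound on the occupancy measure, and that mass is bounded by counting visits. No loss estimator, upper occupancy bound, or second-order expansion is needed. The two companion results, on sublinear and on constant violation, follow from the same lemmas.
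\end{abstract}

\section{Introduction}

A \emph{constrained Markov decision process} (CMDP) \citep{altman} describes an agent who wants small losses and must keep some expected costs below given thresholds. When the model is unknown, the agent has to explore. The constraints are called \emph{hard} if an excess cost in one episode cannot be offset by a saving in another.

\citet{stradi} gave the first guarantees for hard constraints with adversarial losses. Their main theorem (Theorems~3 and~4 there) concerns $T$ episodes of length $L$, with states $X$, actions $A$, and $m$ constraints. Given a policy that satisfies every constraint with margin $d>0$, a learner can, with probability $1-\cO(\delta)$, satisfy the constraints in all episodes and attain regret
\begin{equation}\label{eq:source}
R_T\le \cO\!\left(\frac{L^3|X|}{\min\{d,d^2\}}\sqrt{|A|T\ln\frac{T|X||A|m}{\delta}}\right).
\end{equation}
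They also obtain sublinear violation when the problem is merely feasible, and constant violation when a strictly feasible policy exists but is unknown.

Their learner, \texttt{S-OPS}, builds on the method of \citet{jin20}, which divides each observed loss by an \emph{upper occupancy bound}. The proof splits the regret into five terms. It imports a mirror descent bound, a concentration bound for implicit exploration, and the key lemma of \citet[Lemma~4]{jin20}, of which it also derives a weighted version. That lemma needs a second-order expansion, because the upper bound is attained by a different transition function at each state. \citet{zuo} keep these components and sharpen the analysis to $\widetilde{\cO}(L^2|X|\sqrt{|A|T}/d+L|X|^3|A|/d)$. Appendix~\ref{app:related} discusses earlier work and the ideas we take from it.

\subsection{Original contributions}

We prove the main theorem by constructing a simpler learner, with the same inputs and feedback. With probability at least $1-5\delta$, it is safe in every episode and attains
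\[
R_T\le \frac{34\,L^2|X|}{d}\sqrt{|A|T\ln\frac{T|X||A|m}{\delta}}
\]
(Theorems~\ref{thm:safe} and~\ref{thm:safe-regret}). This holds for every $T$ and against adaptive adversaries, and it implies~\eqref{eq:source}.

The proof rests on one inequality. Suppose that in episode $t$ the learner knows a vector $p_t$ lying below both its current iterate and its true occupancy measure. We give an additive update for which
\begin{equation}\label{eq:idea}
R_T\le\sum_{t=1}^T\bigl(L-\|p_t\|_1\bigr)+4\sqrt{L|X||A|T\ln(|X||A|/\delta)}.
\end{equation}
This is Lemma~\ref{lem:regret}. It follows from a scalar inequality and a telescoping sum. Occupancy measures have mass $L$, so the first term is the mass missing from $p_t$.

Lower bounds on occupancy are much easier to handle than upper bounds. Running the policy under the lower confidence bounds for the transitions gives one that is valid at all states at once, and its missing mass is at most $L$ times the probability that this run stops early. Falling back on the safe policy with probability $\lambda_t$ only multiplies $p_t$ by $1-\lambda_t$. Thus the key lemma of \citet{jin20}, its weighted version, and the analysis of the loss estimators are not needed. From the literature we use only the Chernoff--Hoeffding and Azuma--Hoeffding inequalities and the Pythagorean inequality for relative entropy.

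The companion results take a few more lines each, and we number Theorems~\ref{thm:sv-viol}--\ref{thm:cv-regret} to match their counterparts in \citet{stradi}. We do not revisit their lower bound. For readers interested in \texttt{S-OPS} itself, Appendix~\ref{app:sops} adapts our argument to that algorithm. Nothing else depends on that appendix.

\section{Preliminaries}

\subsection{Constrained Markov decision processes}

The finite state space $X$ is partitioned into layers $X_0=\{x_0\},X_1,\dots,X_L=\{x_L\}$, and $A$ is a finite action set. Let $Z_k:=X_k\times A$ and $Z:=Z_0\cup\dots\cup Z_{L-1}$, so that $L\le|Z|\le|X||A|$ and $L<|X|$. From a pair $z\in Z_k$, the process moves to $x'\in X_{k+1}$ with unknown probability $P(x'|z)$. Inequalities between vectors are entrywise, and $[v]^+:=\max\{v,0\}$.

In episode $t\in[T]$, an adversary who knows the past picks losses $\ell_t\in[0,1]^Z$. Cost vectors $g_{t,1},\dots,g_{t,m}\in[0,1]^Z$ are drawn afresh from a fixed unknown distribution, with means $\og_1,\dots,\og_m$. The learner follows a policy $\pi_t$ from $x_0$ to $x_L$. It observes the trajectory, together with the losses and costs of the visited pairs. We let $I_t\in\{0,1\}^Z$ indicate these $L$ pairs.

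A \emph{subkernel} $K$ gives each $z\in Z_k$ nonnegative weights $K(\cdot|z)$ on $X_{k+1}$ of total at most one. The \emph{occupancy measure} $q=q^{K,\pi}\in[0,1]^Z$ of a Markov policy $\pi$ is defined by
\[
q(x_0)=1,\qquad q(x,a)=q(x)\pi(a|x),\qquad q(x')=\sum_{z}q(z)K(x'|z).
\]
For $K=P$, these are the visit probabilities, and $\Delta$ denotes the set of all $q^{P,\pi}$. For any $q\in\mathbb R_{\ge0}^Z$, we write $q(x):=\sum_a q(x,a)$ and $\pi^q(a|x):=q(x,a)/q(x)$, taken to be uniform if $q(x)=0$.

As in \citet{stradi}, $\pi_t$ may be a random choice between two Markov policies, made at the start of the episode. Its occupancy measure $q_t:=q^{P,\pi_t}$ is then the corresponding average. Let $\cF_t$ be generated by $\ell_t$ and the history before episode $t$, and let $\E_t:=\E[\,\cdot\,|\cF_t]$. Then $\E_t[I_t]=q_t$.

\subsection{Online learning with hard constraints}

Given known thresholds $\alpha\in[0,L]^m$, we call $q\in\Delta$ \emph{feasible} if $\og_i^\top q\le\alpha_i$ for all $i$. Let $q^*$ minimize $\sum_t\ell_t^\top q$ over feasible $q$. The \emph{regret} and the \emph{positive constraints violation} are
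\[
R_T:=\sum_{t=1}^T\ell_t^\top(q_t-q^*),\qquad V_T:=\max_{i\in[m]}\sum_{t=1}^T\bigl[\og_i^\top q_t-\alpha_i\bigr]^+.
\]
All three settings below ask for $R_T=o(T)$.

\subsubsection{Guaranteeing sublinear violation}
The first asks for $V_T=o(T)$ whenever $q^*$ is defined.
\begin{assumption}\label{as:feasible}
Some $q\in\Delta$ is feasible.
\end{assumption}

\subsubsection{Guaranteeing safety}
The second asks that the learner be \emph{safe}, meaning that every $q_t$ is feasible.
\begin{assumption}\label{as:known}
The learner knows a policy $\pi^\diamond$ and a number $d>0$ such that $\og_i^\top q^{P,\pi^\diamond}\le\alpha_i-d$ for all $i$.
\end{assumption}
Note that $d\le L$. \citet{stradi} assume that the costs $\beta_i:=\og_i^\top q^{P,\pi^\diamond}<\alpha_i$ are known exactly, in which case we take $d=\min_i(\alpha_i-\beta_i)$.

\subsubsection{Guaranteeing constant violation}
The third asks for a bound on $V_T$ that does not depend on $T$, with no safe policy given.
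\begin{assumption}[Slater's condition]\label{as:slater}
The unknown margin $\rho:=\max_{q\in\Delta}\min_i(\alpha_i-\og_i^\top q)$ is positive.
\end{assumption}

\section{Concentration bounds}\label{sec:conc}

Fix $\delta\in(0,1)$, and let $\iota_t:=\ln(t|X||A|/\delta)$ and $\iota'_t:=\iota_t+\ln m$. Let $N_t(z)$ count the visits to $z$ \emph{before} episode $t$. Let $\widehat P_t(\cdot|z)$ and $\widehat g_{t,i}(z)$ be the empirical transition probabilities and mean costs over those visits. We define
\begin{gather*}
\uP_t(x'|z):=\left[\widehat P_t(x'|z)-2\sqrt{\widehat P_t(x'|z)\,\iota_t/N_t(z)}\right]^+,\\
\xi_t(z):=\min\Bigl\{1,\sqrt{\iota'_t/N_t(z)}\Bigr\},\qquad \ug_{t,i}(z):=\bigl[\widehat g_{t,i}(z)-\xi_t(z)\bigr]^+.
\end{gather*}
If $N_t(z)=0$, all estimates and lower bounds at $z$ are zero, and $\xi_t(z)=1$.

\begin{lemma}\label{lem:conf}
For any learner, with probability at least $1-2\delta$, we have $\uP_t\le P$ and $\ug_{t,i}\le\og_i\le\ug_{t,i}+2\xi_t$ for all $t$ and $i$.
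\end{lemma}

At $z\in Z_k$, the subkernel $\uP_t$ loses the mass
\begin{equation}\label{eq:eps}
\epsilon_t(z):=1-\sum_{x'}\uP_t(x'|z)\le\min\Bigl\{1,\,2\sqrt{|X_{k+1}|\,\iota_t/N_t(z)}\Bigr\},
\end{equation}
where we used the Cauchy--Schwarz inequality. We combine the two uncertainties into $b_t:=L\epsilon_t+2\xi_t$.

\begin{lemma}\label{lem:count}
For any learner, with probability at least $1-\delta$, for all $n\in[T]$,
\[
\sum_{t=1}^n\epsilon_t^\top q_t\le5|X|\sqrt{|A|n\iota_n},\qquad
\sum_{t=1}^n b_t^\top q_t\le W_n:=15L|X|\sqrt{|A|n\iota'_n}.
\]
\end{lemma}

The \emph{clean event} $\cE$ is the event that both lemmas hold. It has probability at least $1-3\delta$.

In place of the unknown set $\Delta$, we use the polytope
\[
\Delta_t:=\Bigl\{q\in\mathbb R^Z_{\ge0}:\ \sum_{z\in Z_k}q(z)=1\ \ \forall k<L,\quad q(x')\ge\sum_z q(z)\uP_t(x'|z)\ \ \forall x'\ne x_0,x_L\Bigr\}.
\]
It contains the occupancy measures of every transition function that dominates $\uP_t$. Hence it is never empty, and $\Delta\subseteq\Delta_t$ on $\cE$. A point of $\Delta_t$ and the true occupancy measure of its policy have a computable common lower bound.

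\begin{lemma}\label{lem:lower}
Let $\hq\in\Delta_t$, $\pi:=\pi^{\hq}$, and $\uq:=q^{\uP_t,\pi}$. Then $\uq\le\hq$ and $L-\|\uq\|_1\le L\epsilon_t^\top\uq$. On $\cE$, moreover,
\[
\uq\le q^{P,\pi}\qquad\text{and}\qquad \og_i^\top q^{P,\pi}\le\ug_{t,i}^\top\hq+b_t^\top\uq\quad\text{for all }i.
\]
\end{lemma}

\section{Guaranteeing sublinear violation}\label{sec:sv}

Algorithm~\ref{alg:sv} is Sublinear Violation Additive Policy Search (\texttt{SV-APS}). It uses the unnormalized relative entropy
\[
D(q\|v):=\sum_z q(z)\ln\frac{q(z)}{v(z)}-\|q\|_1+\|v\|_1\ge0.
\]

\begin{algorithm}[H]
\caption{\texttt{SV-APS}}\label{alg:sv}
\begin{algorithmic}[1]
\Require $X$, $A$, $\alpha$, $T$, $\delta$
\State $\eta\gets\sqrt{L\iota_1/(|Z|T)}$; \ $\tq_1(z)\gets1/|Z|$ for all $z$
\For{$t\in[T]$}
\State $\cQ_t\gets\{q\in\Delta_t:\ug_{t,i}^\top q\le\alpha_i\ \forall i\}$, or $\cQ_t\gets\Delta_t$ if this set is empty
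\State $\hq_t\gets\argmin_{q\in\cQ_t}D(q\|\tq_t)$; \ $\hpi_t\gets\pi^{\hq_t}$; \ $\uq_t\gets q^{\uP_t,\hpi_t}$
\State Play $\pi_t\gets\hpi_t$ and set $p_t\gets\uq_t$\label{line:play}
\State $\tq_{t+1}(z)\gets\hq_t(z)+\eta\bigl((1-\ell_t(z))I_t(z)-p_t(z)+\eta\bigr)$ for all $z$\label{line:update}
\EndFor
\end{algorithmic}
\end{algorithm}

Each episode needs one entropy projection onto a polytope, which we take to be exact as \citet{stradi} do, and one forward pass to compute $\uq_t$. Line~\ref{line:update} uses only the observed losses. Since $0\le p_t\le\hq_t\le1$, it gives $\tq_{t+1}(z)\ge p_t(z)^2-\eta p_t(z)+\eta^2>0$, so the next projection is well defined.

Under Assumption~\ref{as:feasible} and on $\cE$, every feasible occupancy measure lies in $\Delta_t$ and satisfies the optimistic constraints. With $w_t:=b_t^\top\uq_t$, Lemma~\ref{lem:lower} therefore gives
\begin{equation}\label{eq:clean}
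q^*\in\cQ_t,\qquad \uq_t\le q^{P,\hpi_t},\qquad \og_i^\top q^{P,\hpi_t}\le\alpha_i+w_t\qquad\text{for all }t,i.
\end{equation}
These facts do not depend on what is played in Line~\ref{line:play}.

\subsection{Cumulative positive constraints violation}

Summing the last inequality in~\eqref{eq:clean} gives the following.

\begin{theorem}\label{thm:sv-viol}
Under Assumption~\ref{as:feasible}, with probability at least $1-3\delta$, Algorithm~\ref{alg:sv} attains $V_T\le15L|X|\sqrt{|A|T\ln(T|X||A|m/\delta)}$.
\end{theorem}

\subsection{Cumulative regret}

Line~\ref{line:update} credits each visited pair with its gain $1-\ell_t(z)$ and charges every pair $p_t(z)$. If $p_t\le q_t$, the expected net charge is at most $p_t(z)\ell_t(z)\le\hq_t(z)\ell_t(z)$. So, in expectation, a pair loses at most a fraction $\eta\ell_t(z)$ of its weight. This is why a lower bound on the visit probabilities is enough. The added $\eta^2$ makes the same true on a logarithmic scale, which yields~\eqref{eq:idea}.

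\begin{lemma}\label{lem:regret}
Replace Line~\ref{line:play} with any rule that chooses, from the past observations, a policy $\pi_t$ to play and a vector $p_t$ with $0\le p_t\le\hq_t$. With probability at least $1-2\delta$, the following holds. If $p_t\le q_t$ and $q^*\in\cQ_t$ for all $t$, then
\[
R_T\le\sum_{t=1}^T\bigl(L-\|p_t\|_1\bigr)+4\sqrt{L|Z|T\iota_1}.
\]
\end{lemma}

Lemmas~\ref{lem:count} and~\ref{lem:lower} bound the missing mass, and we obtain:

\begin{theorem}\label{thm:sv-regret}
Under Assumption~\ref{as:feasible}, with probability at least $1-5\delta$, Algorithm~\ref{alg:sv} attains $R_T\le9L|X|\sqrt{|A|T\ln(T|X||A|/\delta)}$.
\end{theorem}

\section{Guaranteeing safety}\label{sec:safe}

By~\eqref{eq:clean}, the policy $\hpi_t$ exceeds each threshold by at most the known amount $w_t$, while $\pi^\diamond$ has slack $d$. Safe Additive Policy Search (\texttt{S-APS}) mixes them so that the two amounts cancel.

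\begin{algorithm}[H]
\caption{\texttt{S-APS}: Algorithm~\ref{alg:sv} with Line~\ref{line:play} replaced by the following}\label{alg:safe}
\begin{algorithmic}[1]
\Require additionally $\pi^\diamond$, $d$
\State $w_t\gets b_t^\top\uq_t$; \ $\lambda_t\gets w_t/(w_t+d)$; \ $p_t\gets(1-\lambda_t)\uq_t$
\State Play the mixture $\pi_t$ that follows $\pi^\diamond$ with probability $\lambda_t$ and $\hpi_t$ otherwise
\end{algorithmic}
\end{algorithm}

Both halves of the main theorem come from the identity
\begin{equation}\label{eq:balance}
\lambda_t d=(1-\lambda_t)w_t=b_t^\top p_t.
\end{equation}

\subsection{Safety property}

The first equality in~\eqref{eq:balance} is the cancellation just described.

\begin{theorem}\label{thm:safe}
Under Assumption~\ref{as:known}, Algorithm~\ref{alg:safe} is safe on $\cE$, and hence with probability at least $1-3\delta$.
\end{theorem}

\subsection{Cumulative regret}

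Mixing removes at most $L\lambda_t$ further mass from $p_t$. By~\eqref{eq:balance}, this is $L/d$ times a quantity that Lemma~\ref{lem:count} already controls.

\begin{theorem}\label{thm:safe-regret}
Under Assumption~\ref{as:known}, with probability at least $1-5\delta$, Algorithm~\ref{alg:safe} is safe and attains
\[
R_T\le\frac{34L^2|X|}{d}\sqrt{|A|T\ln\frac{T|X||A|m}{\delta}}.
\]
\end{theorem}

Since $L^2/d\le L^3/\min\{d,d^2\}$, this implies~\eqref{eq:source}. The failure probabilities $3\delta$ and $5\delta$ are also below the values $5\delta$ and $11\delta$ of \citet{stradi}.

\section{Guaranteeing constant violation}\label{sec:cv}

Constant Violation Additive Policy Search (\texttt{CV-APS}) first finds a policy with a certified margin and then runs \texttt{S-APS}. The two-phase plan is that of \citet{stradi}. The search follows \citet{zuo}, with Lemma~\ref{lem:lower} as the certificate.

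\begin{algorithm}[H]
\caption{\texttt{CV-APS}}\label{alg:cv}
\begin{algorithmic}[1]
\Require $X$, $A$, $\alpha$, $T$, $\delta$
\For{$t\in[T]$}
\State $\rho_t\gets\max_{q\in\Delta_t}\min_i(\alpha_i-\ug_{t,i}^\top q)$, attained at $\hq_t$
\State $\hpi_t\gets\pi^{\hq_t}$; \ $w_t\gets b_t^\top q^{\uP_t,\hpi_t}$
\If{$w_t<\rho_t/2$}
\State Run \texttt{S-APS} afresh on episodes $t,\dots,T$ with $\pi^\diamond=\hpi_t$ and $d=\rho_t/2$, then stop\label{line:call}
\EndIf
\State Play $\pi_t\gets\hpi_t$\label{line:search}
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Cumulative positive constraints violation}

Let $\tau\le T$ be the number of episodes played in Line~\ref{line:search}, and set $W_0:=0$.

\begin{lemma}\label{lem:search}
Under Assumption~\ref{as:slater} and on $\cE$, we have $\tau\le2W_\tau/\rho$ and $V_\tau\le W_\tau$. If Line~\ref{line:call} is reached, its inputs satisfy Assumption~\ref{as:known} with $d\ge\rho/2$.
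\end{lemma}

\begin{theorem}\label{thm:cv-viol}
Let $C:=(30L|X|/\rho)^2|A|$. Under Assumption~\ref{as:slater}, with probability at least $1-6\delta$, Algorithm~\ref{alg:cv} attains
\[
V_T\le\rho\,C\ln\frac{2C|X||A|m}{\delta}=\cO\!\left(\frac{L^2|X|^2|A|}{\rho}\ln\frac{L|X||A|m}{\rho\delta}\right).
\]
\end{theorem}

The bound of \citet{stradi} is $\cO\bigl(L\rho^{-4}(C^P+C^D+L\sqrt{\ln(1/\delta)}+L)^4\bigr)$, where $C^P$ and $C^D$ are the constants in the regret bounds of two subroutines. For the subroutines they propose, $C^P=\Omega(L|X|\sqrt{|A|})$ and $C^D=\Omega(L\sqrt{\ln m})$. As $\rho\le L$, Theorem~\ref{thm:cv-viol} implies that bound.

\subsection{Cumulative regret}

The search costs regret at most $L\tau\le2LW_T/\rho$, which has the same order as the bound for the second phase.

\begin{theorem}\label{thm:cv-regret}
Under Assumption~\ref{as:slater}, with probability at least $1-8\delta$, Algorithm~\ref{alg:cv} attains
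\[
R_T\le\frac{98L^2|X|}{\rho}\sqrt{|A|T\ln\frac{T|X||A|m}{\delta}}.
\]
\end{theorem}

This implies the corresponding bound of \citet{stradi}, which is~\eqref{eq:source} with $d=\rho$ plus a term of order $\rho^{-4}$.

\appendix

\section*{Appendix}
\begin{itemize}
\item Appendix~\ref{app:related} reviews earlier work.
\item Appendices~\ref{app:clean}--\ref{app:cv} prove the results of Sections~\ref{sec:conc}--\ref{sec:cv}, in order. The main theorem needs only Lemmas~\ref{lem:conf}--\ref{lem:regret} and Appendix~\ref{app:safe}.
\item Appendix~\ref{app:sops} treats the original \texttt{S-OPS} algorithm.
\item Appendix~\ref{app:aux} states the classical inequalities that we use.
\end{itemize}

\section{Related works}\label{app:related}

For CMDPs with stochastic losses, \citet{efroni} obtain sublinear positive violation through optimistic linear programs, and \citet{liu} obtain safety from a known strictly feasible policy. For adversarial losses, the closest works are \citet{stradi} and \citet{zuo}. From the former we take the projection onto optimistically feasible occupancy measures and the pessimistic mixture with $\pi^\diamond$. The latter first obtained the factor $L^2/d$, through an identity of the form~\eqref{eq:balance}. They also introduced the margin search used in Algorithm~\ref{alg:cv}. By running it safely, they reach regret $\widetilde{\cO}(\sqrt T/\rho+1/(d\rho))$, a refinement that we do not pursue.

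For unconstrained adversarial MDPs, entropy projections on occupancy measures are due to \citet{zimin} and, with unknown transitions, to \citet{rosenberg}. The counting argument of Lemma~\ref{lem:count} is standard \citep{jaksch}. \citet{luo} use lower occupancy bounds alongside upper ones. The subkernel of lower confidence bounds appears as the optimistic transition of \citet{jin23}, and in \citet{zhang}, where upper occupancy bounds are still used. \citet{li} work with a truncated subkernel whose occupancy measure lies below their iterate, and they avoid upper occupancy bounds by spreading each loss over later episodes. The last two papers attain the optimal rate $\widetilde{\cO}(L\sqrt{|X||A|T})$ for the unconstrained problem against oblivious adversaries, with considerably longer analyses.

For multi-armed bandits, additive updates go back to linear reinforcement schemes such as that of \citet{cross}. \citet{gadat} and \citet{zimmert} prove regret bounds for linear updates without importance weights. Our term $\eta^2$ plays the role of the bonus in Exp3.P \citep{auer}, and bounding an exponential moment for each coordinate follows that work and \citet{neu}. To our knowledge, the update that subtracts a lower occupancy bound is new, as is the missing-mass inequality of Lemma~\ref{lem:regret}.

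\section{Omitted proofs for the clean event}\label{app:clean}

\begin{proof}[Proof of Lemma~\ref{lem:conf}]
The next states seen at successive visits to a pair form an initial segment of an i.i.d.\ sequence. So do the costs, because the trajectory of an episode does not depend on that episode's costs. If $N_t(z)=n$, then $\iota_t\ge\iota_{n+1}$. It is thus enough to check the bounds for the first $n$ samples, for each $n\ge1$, with $\iota_{n+1}$ and $\iota'_{n+1}$ in the radii. The case $n=0$ is trivial.

Let $\mu=P(x'|z)$. For $a>\mu$, we have
\[
\mathrm{kl}(a,\mu)=\int_\mu^a\frac{a-y}{y(1-y)}\,dy\ge\frac{(a-\mu)^2}{2a}.
\]
Apply Fact~\ref{fact:chernoff} to the least $a\in\{1/n,\dots,1\}$ with $a-\mu>2\sqrt{a\iota_{n+1}/n}$, if there is one. It shows that the lower bound on $\mu$ fails with probability at most $e^{-2\iota_{n+1}}$. By the same fact, an empirical cost is farther than its radius from its mean with probability at most $2e^{-2\iota'_{n+1}}$. There are at most $|X|^2|A|$ transitions and $|X||A|m$ costs. Since $|X|\ge2$, the total failure probability is at most $2\delta\sum_{n\ge1}(n+1)^{-2}\le2\delta$.
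\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Fix $n$, and let $(f_t,s)$ be either $(\epsilon_t,\iota_n)$ or $(\xi_t,\iota'_n)$. By~\eqref{eq:eps} and $s\ge\ln2$, we have $f_t(z)\le2\sqrt{|X_{k+1}|s/\max\{1,N_t(z)\}}$ for $t\le n$ and $z\in Z_k$. Also, $\sum_{j=0}^{N-1}\max\{1,j\}^{-1/2}\le2\sqrt N$ and $\sum_{z\in Z_k}N_{n+1}(z)=n$. The Cauchy--Schwarz and AM--GM inequalities give
\[
\sum_{t=1}^n f_t^\top I_t\le4\sum_{k<L}\sum_{z\in Z_k}\sqrt{|X_{k+1}|\,s\,N_{n+1}(z)}
\le4\sum_{k<L}\sqrt{|X_k||X_{k+1}||A|ns}\le4|X|\sqrt{|A|ns}.
\]
Since $f_t^\top I_t\in[0,L]$, Fact~\ref{fact:azuma} gives $\sum_{t\le n}f_t^\top(q_t-I_t)\le L\sqrt{ns}$, except with probability $e^{-2s}\le\delta/(4n^2)$. Hence $\sum_{t\le n}f_t^\top q_t\le5|X|\sqrt{|A|ns}$, which yields both claims. The failure probabilities, summed over $n$ and the two choices of $f_t$, total less than $\delta$.
\end{proof}

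\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Let $v\in\Delta_t$ satisfy $v(x,a)=v(x)\pi(a|x)$. We show $\uq\le v$ by induction on the layers. Both equal one at $x_0$. The inequality passes from $X_k$ to $Z_k$ on multiplying by $\pi$, and from $Z_k$ to $X_{k+1}$ because
\[
\uq(x')=\sum_z\uq(z)\uP_t(x'|z)\le\sum_z v(z)\uP_t(x'|z)\le v(x').
\]
This applies to $v=\hq$ and, on $\cE$, to $v=q^{P,\pi}$.

From layer $k$ to layer $k+1$, the mass of $\uq$ drops by exactly $\sum_{z\in Z_k}\epsilon_t(z)\uq(z)$. Each of the $L$ layers therefore has mass at least $1-\epsilon_t^\top\uq$, so $L-\|\uq\|_1\le L\epsilon_t^\top\uq$.

On $\cE$, the vector $q^{P,\pi}-\uq$ is nonnegative and has mass $L-\|\uq\|_1$. Using $\og_i\le1$ and $\ug_{t,i}\ge0$, we get
\[
\og_i^\top q^{P,\pi}\le\og_i^\top\uq+L-\|\uq\|_1\le(\ug_{t,i}+2\xi_t+L\epsilon_t)^\top\uq\le\ug_{t,i}^\top\hq+b_t^\top\uq.\qedhere
\]
\end{proof}

\section{Omitted proofs for sublinear violation}\label{app:sv}

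\subsection{Violations}

\begin{proof}[Proof of Theorem~\ref{thm:sv-viol}]
On $\cE$, \eqref{eq:clean} gives $[\og_i^\top q_t-\alpha_i]^+\le b_t^\top\uq_t\le b_t^\top q_t$. Hence $V_T\le W_T$.
\end{proof}

\subsection{Regret}

\begin{proof}[Proof of Lemma~\ref{lem:regret}]
\emph{One coordinate.} We claim that, whenever $p_t\le q_t$,
\begin{equation}\label{eq:onestep}
\E_t\!\left[\frac{\hq_t(z)}{\tq_{t+1}(z)}\right]\le e^{\eta\ell_t(z)}\qquad\text{for all }z.
\end{equation}
Drop $t$ and $z$ from the notation. Write $\tq=y+\eta(1-\ell)I$, where $y:=\hq-\eta p+\eta^2\ge p^2-\eta p+\eta^2>0$. Since $y+\eta\ge\hq\ge p$, the number $\theta:=p/(y+\eta)$ lies in $[0,1]$, and $\theta y=p-\theta\eta\ge p-\eta$. Therefore
\[
\frac{\hq}{y}=1+\eta\,\frac{p-\eta}{y}\le e^{\eta\theta},\qquad
\E_t\!\left[\frac{y}{\tq}\right]=1-\frac{q\,\eta(1-\ell)}{y+\eta(1-\ell)}\le1-\eta\theta(1-\ell)\le e^{-\eta\theta(1-\ell)}.
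\]
The product is at most $e^{\eta\theta\ell}\le e^{\eta\ell}$, which proves~\eqref{eq:onestep}.

The event $\{p_t\le q_t\}$ belongs to $\cF_t$. By~\eqref{eq:onestep}, the nonnegative variable
\[
\prod_{t=1}^T\mathbf 1\{p_t\le q_t\}\,e^{-\eta\ell_t(z)}\,\frac{\hq_t(z)}{\tq_{t+1}(z)}
\]
has mean at most one. By Markov's inequality and a union bound, with probability at least $1-\delta$ it is at most $e^{\iota_1}=|X||A|/\delta$ for every $z$. On this event, if $p_t\le q_t$ for all $t$, then
\begin{equation}\label{eq:markov}
\sum_{t=1}^T\ln\frac{\hq_t(z)}{\tq_{t+1}(z)}\le\eta\sum_{t=1}^T\ell_t(z)+\iota_1\qquad\text{for all }z.
\end{equation}

\emph{Telescoping.} Let $\Phi_t:=D(q^*\|\tq_t)\ge0$, and note that $\Phi_1\le L\ln|Z|\le L\iota_1$. As $q^*\in\cQ_t$, Fact~\ref{fact:pyth} gives $D(q^*\|\hq_t)\le\Phi_t$. In particular, $\hq_t$ is positive on the support of $q^*$. Summing over that support,
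\begin{equation}\label{eq:potential}
\Phi_{t+1}-\Phi_t\le D(q^*\|\tq_{t+1})-D(q^*\|\hq_t)=\sum_z q^*(z)\ln\frac{\hq_t(z)}{\tq_{t+1}(z)}+\|\tq_{t+1}\|_1-\|\hq_t\|_1.
\end{equation}
Because the update is additive and $\|I_t\|_1=L$, the change of mass is exactly
\[
\|\tq_{t+1}\|_1-\|\hq_t\|_1=\eta\bigl(L-\ell_t^\top I_t-\|p_t\|_1+\eta|Z|\bigr).
\]
Sum~\eqref{eq:potential} over $t$, apply~\eqref{eq:markov} with $\|q^*\|_1=L$, and divide by $\eta$:
\[
\sum_{t=1}^T\ell_t^\top(I_t-q^*)\le\sum_{t=1}^T\bigl(L-\|p_t\|_1\bigr)+\frac{2L\iota_1}{\eta}+\eta|Z|T.
\]
The last two terms add up to $3\sqrt{L|Z|T\iota_1}$. Finally, by Fact~\ref{fact:azuma}, with probability at least $1-\delta$ we have $\sum_t\ell_t^\top(q_t-I_t)\le L\sqrt{T\iota_1}\le\sqrt{L|Z|T\iota_1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sv-regret}]
By Lemma~\ref{lem:lower}, $p_t=\uq_t\le\hq_t$ always. On $\cE$, \eqref{eq:clean} gives $q^*\in\cQ_t$ and $p_t\le q_t$, and so $L-\|p_t\|_1\le L\epsilon_t^\top q_t$. Lemmas~\ref{lem:count} and~\ref{lem:regret} give $R_T\le5L|X|\sqrt{|A|T\iota_T}+4\sqrt{L|Z|T\iota_1}$ with probability at least $1-5\delta$.
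\end{proof}

\section{Omitted proofs for safety}\label{app:safe}

\subsection{Safety}

\begin{proof}[Proof of Theorem~\ref{thm:safe}]
We have $q_t=\lambda_tq^{P,\pi^\diamond}+(1-\lambda_t)q^{P,\hpi_t}$. On $\cE$, by~\eqref{eq:clean} and~\eqref{eq:balance},
\[
\og_i^\top q_t\le\lambda_t(\alpha_i-d)+(1-\lambda_t)(\alpha_i+w_t)=\alpha_i.\qedhere
\]
\end{proof}

\subsection{Regret}

\begin{proof}[Proof of Theorem~\ref{thm:safe-regret}]
We always have $0\le p_t\le\uq_t\le\hq_t$. On $\cE$, \eqref{eq:clean} gives $q^*\in\cQ_t$ and $p_t\le(1-\lambda_t)q^{P,\hpi_t}\le q_t$. Lemma~\ref{lem:lower} gives $L-\|\uq_t\|_1\le w_t$. Hence, by~\eqref{eq:balance},
\[
L-\|p_t\|_1=L\lambda_t+(1-\lambda_t)\bigl(L-\|\uq_t\|_1\bigr)\le\Bigl(\frac Ld+1\Bigr)b_t^\top p_t\le\frac{2L}{d}\,b_t^\top q_t.
\]
By Lemmas~\ref{lem:count} and~\ref{lem:regret}, with probability at least $1-5\delta$, the event $\cE$ holds and
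\[
R_T\le\frac{2L}{d}W_T+4\sqrt{L|Z|T\iota_1}\le\frac{34L^2|X|}{d}\sqrt{|A|T\iota'_T}.\qedhere
\]
\end{proof}

\section{Omitted proofs for constant violation}\label{app:cv}

\subsection{Slater's parameter estimation}

\begin{proof}[Proof of Lemma~\ref{lem:search}]
On $\cE$, we have $\Delta\subseteq\Delta_t$ and $\ug_{t,i}\le\og_i$, so $\rho_t\ge\rho$. Lemma~\ref{lem:lower} gives
\[
\og_i^\top q^{P,\hpi_t}\le\alpha_i-\rho_t+w_t\qquad\text{for all }i.
\]
If $w_t<\rho_t/2$, then $\hpi_t$ has margin at least $\rho_t/2\ge\rho/2$. For $t\le\tau$, the violation in episode $t$ is at most $w_t$, and $\rho/2\le w_t\le b_t^\top q_t$. Sum over $t\le\tau$ and apply Lemma~\ref{lem:count} with $n=\tau$.
\end{proof}

The conclusions of Lemma~\ref{lem:search} depend only on the search phase and hold with probability at least $1-3\delta$. Below we condition on a search phase for which they hold, and apply Section~\ref{sec:safe} to the fresh run of \texttt{S-APS}, if there is one.

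\subsection{Violations}

\begin{proof}[Proof of Theorem~\ref{thm:cv-viol}]
By Theorem~\ref{thm:safe}, the second phase is safe except with probability $3\delta$. In that case $V_T\le W_\tau$, and we may assume $\tau\ge1$. Since $W_\tau=\frac\rho2\sqrt{C\tau\iota'_\tau}$, Lemma~\ref{lem:search} gives $\tau\le C\iota'_\tau$. With $\Lambda:=\ln(2C|X||A|m/\delta)$,
\[
\iota'_\tau=\Lambda+\ln\frac{\tau}{2C}\le\Lambda+\frac{\tau}{2C}\le\Lambda+\frac{\iota'_\tau}{2}.
\]
Hence $\iota'_\tau\le2\Lambda$, and $W_\tau\le\frac\rho2C\iota'_\tau\le\rho C\Lambda$.
\end{proof}

\subsection{Regret}

\begin{proof}[Proof of Theorem~\ref{thm:cv-regret}]
Let $B:=L^2|X|\sqrt{|A|T\iota'_T}/\rho$. The search contributes at most $L\tau\le2LW_T/\rho=30B$. As $q^*$ is feasible, the second phase contributes at most its own regret. By Theorem~\ref{thm:safe-regret} with $d\ge\rho/2$, this is at most $68B$, except with probability $5\delta$.
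\end{proof}

\section{The original \texttt{S-OPS} algorithm}\label{app:sops}

The telescoping argument also applies to \texttt{S-OPS}, with the \emph{excess} mass of an upper bound in place of the missing mass of a lower bound. The one further step is to bound that excess, which we do by a recursion in the style of \citet{azar}.

We first describe \texttt{S-OPS} in our notation. Let $\iota:=\iota'_T$, $n_t:=\max\{1,N_t\}$, $n_t^-:=\max\{1,N_t-1\}$, and $\zeta_t:=\min\{1,2\sqrt{\iota/n_t}\}$. Let $\cP_t$ be the set of transition functions that are entrywise within $2\sqrt{\widehat P_t\iota_T/n_t^-}+14\iota_T/(3n_t^-)$ of $\widehat P_t$. Put $u_t^\pi(z):=\max_{K\in\cP_t}q^{K,\pi}(z)$. The iterates are indexed by triples $(z,x')$, with $q(z):=\sum_{x'}q(z,x')$, and $\tq_1$ is the uniform distribution on each layer. In episode $t$:
\begin{enumerate}
\item $\hq_t$ is the entropy projection of $\tq_t$ onto the polytope of occupancy measures $q$ of members of $\cP_t$ that satisfy $(\widehat g_{t,i}-\zeta_t)^\top q\le\alpha_i$ for all $i$. Its policy is $\hpi_t$. (If the polytope is empty, $\pi^\diamond$ is played.)
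\item With $c_{t,i}:=\min\{L,(\widehat g_{t,i}+\zeta_t)^\top u_t^{\hpi_t}\}$, the mixture $\pi_t$ gives $\pi^\diamond$ the least weight $\lambda_t\ge0$ for which $\lambda_t\beta+(1-\lambda_t)c_t\le\alpha$.\footnote{Like \citet{zuo}, we read the maximum defining $\lambda_t$ in the original pseudocode as ranging over the constraints with $c_{t,i}>\alpha_i$.}
\item With $u_t:=u_t^{\pi_t}$ and $\widehat\ell_t:=\ell_tI_t/(u_t+\eta)$ entrywise, the update is $\tq_{t+1}(z,x'):=\hq_t(z,x')e^{-\eta\widehat\ell_t(z)}$. Here $\eta:=\sqrt{L\ln(L|X||A|/\delta)/(T|X||A|)}$.
\end{enumerate}

\begin{proposition}
Let $d:=\min_i(\alpha_i-\beta_i)>0$. Then \texttt{S-OPS} is safe with probability at least $1-5\delta$. With probability at least $1-8\delta$, it attains
\[
R_T\le\cO\!\left(\frac{L^2}{d}\Bigl(|X|\sqrt{|A|T\iota}+|X|^3|A|\iota^2\Bigr)\right).
\]
\end{proposition}

The second term is polylogarithmic in $T$. The proof of~\eqref{eq:source} in \citet{stradi} absorbs such terms into $\cO(\cdot)$, and \citet{zuo} display one that is smaller by a factor $L$, up to logarithms.

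\begin{proof}
By Facts~\ref{fact:chernoff} and~\ref{fact:bernstein} and a union bound, with probability at least $1-5\delta$ we have $P\in\cP_t$ and $|\widehat g_{t,i}-\og_i|\le\zeta_t$ for all $t,i$. On this event, $q^*$ lies in every polytope and $q_t\le u_t$. Also $\og_i^\top q^{P,\hpi_t}\le c_{t,i}$, which gives safety. Let $U_t(\pi):=\|u_t^\pi\|_1-L$ be the excess mass.

\emph{Telescoping.} Since $e^s\le1/(1-s)$ for $s<1$, we have $\E_t[e^{\eta\widehat\ell_t(z)}]\le1+\eta\ell_t(z)$ whenever $q_t\le u_t$. As in~\eqref{eq:markov}, except with probability $\delta$, this gives $\eta\sum_t(\widehat\ell_t(z)-\ell_t(z))\le\iota_1$ for all $z$. Since $(1-\lambda_t)\hq_t\le u_t$, the vector $h_t:=1-(1-\lambda_t)\hq_t/(u_t+2\eta)$ lies in $[0,1]^Z$. From $1-e^{-s}\ge s/(1+s)$, we get
\[
\|\hq_t\|_1-\|\tq_{t+1}\|_1\ge\eta\sum_z\frac{\hq_t(z)\ell_t(z)I_t(z)}{u_t(z)+2\eta}\ge\eta(\ell_t-h_t)^\top I_t.
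\]
Summing~\eqref{eq:potential}, now with $\Phi_1\le2L\iota_1$, gives $\sum_t\bigl((\ell_t-h_t)^\top I_t-\ell_t^\top q^*\bigr)\le3L\iota_1/\eta$. Except with probability $\delta$, Fact~\ref{fact:azuma} lets us replace $I_t$ with $q_t$ at a cost of $2L\sqrt{T\iota_1}$. Moreover, $h_t^\top q_t\le h_t^\top(u_t+2\eta)=U_t(\pi_t)+L\lambda_t+2\eta|Z|$. Thus
\begin{equation}\label{eq:sops}
R_T\le\sum_t\bigl(U_t(\pi_t)+L\lambda_t\bigr)+\cO\bigl(\sqrt{L|X||A|T\iota}\bigr).
\end{equation}

\emph{Mixing.} The vector $u_t^{\hpi_t}$ dominates both $\hq_t$ and $q^{P,\hpi_t}$, and exceeds each in mass by $U_t(\hpi_t)$. Writing $\widehat g_{t,i}+\zeta_t=(\widehat g_{t,i}-\zeta_t)+2\zeta_t$ gives $c_{t,i}\le\alpha_i+3U_t(\hpi_t)+2\zeta_t^\top q^{P,\hpi_t}$. If $\lambda_t>0$, one of the inequalities defining it is tight. In all cases, therefore,
\begin{equation}\label{eq:sops-mix}
\lambda_td\le3(1-\lambda_t)U_t(\hpi_t)+2\zeta_t^\top q_t.
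\end{equation}

\emph{Excess mass.} From $P\in\cP_t$ and the AM--GM inequality, $\widehat P_t\le2P+\cO(\iota/n_t)$. So every $K\in\cP_t$ satisfies $K\le P+r$, where $r=\cO(\sqrt{P\iota/n_t}+\iota/n_t)$. Fix a Markov policy $\pi$. Let $q(y|x)$ be its probability of visiting $y$ from $x$ under $P$, and let $u(y|x)$ be the maximum of this probability over $\cP_t$. Put $U(x):=\sum_{y\ne x_L}(u(y|x)-q(y|x))\in[0,|X|]$, so that $U_t(\pi)=U(x_0)$ and $U(x_L)=0$.

For $y$ in a later layer than $x$, we have $u(y|x)\le\sum_{a,x'}\pi(a|x)(P+r)(x'|x,a)\,u(y|x')$. Subtract the recursion for $q(y|x)$ and sum over $y$:
\[
U(x)\le\sum_{a,x'}\pi(a|x)\Bigl[P(x'|x,a)U(x')+r(x'|x,a)\bigl(L+U(x')\bigr)\Bigr].
\]
By AM--GM, $rU\le PU/L+\cO(L|X|\iota/n_t)$. Unrolling, with $(1+1/L)^L\le e$, gives $U_t(\pi)\le f_t^\top q^{P,\pi}$, where
\[
f_t(z):=\kappa L\Bigl(\sqrt{|X_{k+1}|\iota/n_t(z)}+|X|^2\iota/n_t(z)\Bigr)\ge\zeta_t(z)\qquad(z\in Z_k)
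\]
for a large enough absolute constant $\kappa$. Since $U_t(\pi_t)\le\lambda_tU_t(\pi^\diamond)+(1-\lambda_t)U_t(\hpi_t)\le f_t^\top q_t$, inequality~\eqref{eq:sops-mix} bounds each summand of~\eqref{eq:sops} by $(6L/d)f_t^\top q_t$.

\emph{Counting.} Let $Y_t:=f_t^\top I_t\in[0,M]$, where $M=\cO(L^2|X|^2\iota)$. The count in Lemma~\ref{lem:count} and the bound $\sum_tI_t(z)/n_t(z)\le2+\ln T$ give $\sum_tY_t=\cO(L|X|\sqrt{|A|T\iota}+L|X|^3|A|\iota^2)$. As $e^{-s}\le1-s/2$ on $[0,1]$, we have $\E_t[e^{-Y_t/M}]\le e^{-f_t^\top q_t/(2M)}$. Markov's inequality then gives $\sum_tf_t^\top q_t\le2\sum_tY_t+2M\ln(1/\delta)$, except with probability $\delta$. Substituting into~\eqref{eq:sops} completes the proof.
\end{proof}

\section{Auxiliary lemmas from existing works}\label{app:aux}

\begin{fact}[{\citealp[Theorem~1]{hoeffding}}]\label{fact:chernoff}
Let $\widehat\mu$ be the average of $n$ i.i.d.\ variables in $[0,1]$ with mean $\mu$, and let $\mathrm{kl}$ be the relative entropy between Bernoulli distributions. For $a\in(\mu,1]$ and $c>0$,
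\[
\mathbb P[\widehat\mu\ge a]\le e^{-n\,\mathrm{kl}(a,\mu)},\qquad\mathbb P\bigl[|\widehat\mu-\mu|\ge c\bigr]\le2e^{-2nc^2}.
\]
\end{fact}

\begin{fact}[{Azuma--Hoeffding; \citealp[Lemma~A.7]{cbl}}]\label{fact:azuma}
Let each $Y_t$ be $\cF_{t+1}$-measurable, with values in a fixed interval of length $M$. For $s>0$,
\[
\mathbb P\Bigl[\sum_{t=1}^n\bigl(\E_t[Y_t]-Y_t\bigr)>M\sqrt{ns}\Bigr]\le e^{-2s}.
\]
\end{fact}

\begin{fact}[{Pythagorean inequality; \citealp[Theorem~2.2]{csiszar}}]\label{fact:pyth}
Let $\cQ$ be a nonempty compact convex set of nonnegative vectors of mass $L$. Let $v$ be strictly positive, and let $\hq$ minimize $D(\cdot\|v)$ over $\cQ$. Then $D(q\|\hq)\le D(q\|v)$ for all $q\in\cQ$.
\end{fact}

Csisz\'ar states this for probability vectors. The form above follows because rescaling $v$ to mass $L$ lowers $D(\cdot\|v)$ by a nonnegative constant on $\cQ$. The last fact is used only in Appendix~\ref{app:sops}.

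\begin{fact}[{Empirical Bernstein; \citealp[Theorem~4]{maurer}}]\label{fact:bernstein}
Let $\widehat\mu$ be the average of $n\ge2$ i.i.d.\ Bernoulli variables with mean $\mu$. For $s>0$, with probability at least $1-4e^{-2s}$,
\[
|\widehat\mu-\mu|\le2\sqrt{\frac{\widehat\mu s}{n-1}}+\frac{14s}{3(n-1)}.
\]
\end{fact}

\end{document}
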